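\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\dd}{\,{\rm d}}
\newcommand{\rline}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\dsafe}{d_{\rm safe}}

\begin{document}
\title{Collision-free Seeking of a Fresh Diffusive Source in Linear Expected Time by Unicycle Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a unicycle robot that has to find a leak in an unknown planar environment. The leak emits at a constant rate from time zero, and the substance diffuses around impermeable obstacles without wind or decay. The obstacles are smooth and satisfy a two-sided rolling-disc condition, but their number, size and shape are otherwise arbitrary. We propose a randomized gradient-ascent controller that builds no map and keeps a safety margin. We assume that, at the scale of the rolling disc, the robot is small and is fast compared with diffusion, and that it reads the field on its own footprint with small relative error, however weak the signal. If it starts at time $t_0$ at path distance $L$ from the leak, its expected search time is $O(L+L^{1-\beta}t_0^{\beta})$ for every $\beta\in(3/4,1)$, uniformly over all environments. A fresh leak, meaning $t_0=O(L)$, is thus found in order-optimal time. Freshness is necessary: under the same error model, every controller needs expected time $\Omega(K^{1/3}L)$ in some environment with $t_0\le KL$. The main tool is a pointwise lower bound on the growth rate of the concentration that needs no convexity.
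\end{abstract}

\section{Introduction}
A robot sent to a chemical leak or a heat source has to reach it quickly, without a map and without collisions. Li and Jayawardhana \cite{LJ} address this task for a unicycle by combining the gradient-ascent law of \cite{Li} with a control barrier function. Their signal is a fixed concave function that the obstacles do not affect, and their analysis concerns safety and asymptotic convergence. The field of a real leak goes around walls, is not concave, and is still spreading during the search. We ask how long the search has to take in such a field.

For signals that ignore the obstacles, convergence has been established among suitable convex obstacles \cite{Angelico}. Boundary-following and hybrid methods cover general planar obstacles \cite{Lumelsky,Taylor,Sawant}. Such signals do not reveal which corridor is a dead end. Even with a known target, the optimal worst-case travel of a disc robot with contact sensing is quadratic in the length $L$ of the shortest path \cite{CBUG}.

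A diffusing substance does carry information about the obstacles. Planners exploit this by solving a Laplace, screened Poisson or heat equation on a known map \cite{Connolly,Chen,Crane}. Their link to shortest paths is Varadhan's short-time formula \cite{Varadhan}. That formula is a limit in a fixed domain, whereas a robot of bounded speed needs a time that grows with the maze. Maze solving by chemotaxis is studied in \cite{Reynolds,Echo}, and model-based source estimation among obstacles in \cite{Ristic,Khodayi}. To our knowledge, no search time linear in $L$ has been proved for a transient field in unknown mazes.

We prove such a bound for pure diffusion from a constant source among impermeable obstacles. Under the geometric and sensing assumptions of Section \ref{sec:problem}, the results are the following.
\begin{enumerate}
\item A sufficiently fast unicycle that starts at time $t_0$ reaches a fixed neighborhood of the source safely in expected time $O(L+L^{1-\beta}t_0^\beta)$, for each $\beta\in(3/4,1)$. The constant does not depend on the environment (Theorem \ref{thm:main}).
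\item Among leaks of age $t_0\le KL$, every controller with bounded speed, bounded sensing range and inexact readings has worst-case expected time $\Omega(K^{1/3}L)$ (Theorem \ref{thm:lower}). Hence $t_0=O(L)$ is exactly the age limit under which linear time can be guaranteed.
\item Away from the source, where the concentration at time $t$ is of order $e^{-N}$ with $1\le N=O(t)$, its logarithm grows at a rate at least of order $(N/t)^\alpha$, for each $\alpha>3/2$ (Proposition \ref{prop:growth}).
\end{enumerate}

The third result drives the first. We show that raising the reading by a factor $e$ costs roughly the inverse square root of the growth rate. Summing $(t/N)^{\alpha/2}$ over the levels $N$ then gives a linear bound, because $\alpha<2$. Inequalities of Li--Yau type \cite{LiYau} also bound growth rates from below, but on non-convex domains they contain a negative constant \cite{Wang} that exceeds the small rates needed here. The passage from growth to travel adapts Rantzer's density method \cite{Rantzer}.

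Section \ref{sec:problem} states the problem and collects known heat kernel estimates. Section \ref{sec:control} contains the controller and its analysis, Section \ref{sec:lower} the lower bound, and Section \ref{sec:conclusion} the remaining questions.

\section{Problem Formulation and Preliminaries}\label{sec:problem}
{\bf Notations.} The open disc with center $z$ and radius $r$ is $B(z,r)$. The free space is $\Omega$, the distance from $z$ to the obstacles is $d(z)$, and $n=\nabla d$. The length of a shortest path in $\bar\Omega$ from $z$ to $\zeta$ is $\rho(z,\zeta)$. We put $B_z=\bar B(z,1/4)\cap\bar\Omega$. The letters $C$ and $b$ denote large and small positive constants that may change from line to line. They are absolute unless a dependence is indicated. We write $f\asymp g$ if $f/C\le g\le Cf$.

\subsection{Problem Formulation}
\begin{assumption}\label{ass:env}
The set $\Omega$ is the complement of finitely many compact obstacles in $\rline^2$. It is connected and has a smooth boundary. Each boundary point is touched by an open unit disc in $\Omega$ and by one in the complement of $\Omega$. The source $z^*$ satisfies $d(z^*)\ge1$.
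\end{assumption}

\begin{assumption}\label{ass:field}
The concentration $c$ vanishes for $t\le0$ and at spatial infinity. For $t>0$,
\begin{equation}
\partial_tc=\Delta c+\delta_{z^*}\ \text{ in }\Omega,\qquad \partial_nc=0\ \text{ on }\partial\Omega .
\end{equation}
\end{assumption}

Let $H_t(z,\zeta)$ be the heat kernel of $\Omega$ with this no-flux condition, extended by zero for $t\le0$. Then
\[
c(z,t)=\int_0^tq(z,s)\dd s,\qquad q(z,t):=H_t(z,z^*).
\]
We set $\Omega'=\bar\Omega\setminus B(z^*,1/2)$ and measure the weakness of the signal by
\[
N(z,t)=1+\max\{0,-\log c(z,t)\}.
\]

\begin{assumption}\label{ass:read}
The sensors report a smooth function $\tilde c$ on $\Omega'\times[0,\infty)$ with $\partial_n\tilde c=0$ on $\partial\Omega$. The error $\tilde c-c$ and its space-time derivatives of order at most two are bounded in absolute value by $\eta(1+t)^{-2}c$, where $\eta\ge0$.
\end{assumption}

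Exact readings are allowed. We admit errors so that the upper and lower bounds concern the same model. Without errors, analyticity would in principle let a robot recover the entire past of the field.

The robot obeys
\begin{equation}\label{eq:unicycle}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad\dot\theta=\omega,
\end{equation}
where $v$ may have either sign. Let $o=(\cos\theta,\sin\theta)$, $o^\perp=(-\sin\theta,\cos\theta)$ and $p=(x,y)+ao$. The offset $a>0$ can be arbitrarily small. For a prescribed margin $\dsafe>0$ we require $\epsilon:=\dsafe+a\le1/4$.

The robot can read $\tilde c$ and $\nabla\tilde c$ at a point of its choice in its footprint $\bar B(p,\epsilon)$. We call this point $z(t)$ the \emph{probe}. When a wall is within unit distance, the robot also measures the range, bearing and curvature of the nearest wall point. It does not know $\Omega$, $z^*$ or the age of the leak.

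\begin{remark}
For rolling radius $r$ and diffusivity $D$, our units of length and time are $r$ and $r^2/D$. The emission rate has been normalized to one. It need not be known, since the controller uses only ratios of readings and gradient directions.
\end{remark}

\emph{Safe leak seeking problem:} The robot is released at time $t_0\ge0$ with $d(p)>\epsilon$ and with its probe at $z_0\in\Omega'$. It has to keep $d(x,y)>\dsafe$ and to minimize the search time
\[
T=\inf\{t\ge t_0:|z(t)-z^*|\le1/2\}-t_0 .
\]
The mission ends at time $t_0+T$. We write $L=\rho(z_0,z^*)$. For large $L$, a robot of bounded speed needs time of order $L$ even if it has a map.

\subsection{Heat Kernel Estimates}
The following facts are standard. We indicate why their constants are uniform under Assumption \ref{ass:env}. A \emph{solution} means a solution of the heat equation with no flux through $\partial\Omega$.

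\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(a)] (Harnack inequality.) Let $r\in[\frac18,\frac14]$ and $s\in[\frac1{10},10]$. If $u\ge0$ is a solution on $(B(z,2r)\cap\Omega)\times(t-1,t+s]$, then
\[
u(\xi,t)+|\nabla u(\xi,t)|\le Cu(\zeta,t+s)
\]
for all $\xi,\zeta\in\bar B(z,r)\cap\bar\Omega$.
\item[(b)] For $s\ge1$ and $\rho=\rho(z,\zeta)$,
\[
e^{-C(s+\rho^2/s)}\le H_s(z,\zeta)\le C\exp\Big(-\frac{(\rho-1)_+^2}{4(s+2)}\Big).
\]
The upper bound holds for all $s>0$ if $|z-\zeta|\ge1$.
\item[(c)] The function $s\mapsto H_s(z,z)$ decreases, and for $s\ge1$,
\[
H_s(z,\zeta)\le\frac{C}{\sqrt s},\qquad H_s(z,z)\ge\frac{b}{s\log(2+s)} .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
At scales below one, $(\Omega,\rho)$ has the volume doubling property and the Poincar\'e inequality with absolute constants. These imply the bound on $u$ in (a) and, by chaining, the lower bound in (b) \cite{SC,GSC}. The bound on $\nabla u$ follows from the local gradient estimate in $C^{1,1}$ domains \cite{Lieberman}. Applying (a) in both variables gives
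\begin{equation}\label{eq:average}
H_s(z,\zeta)\le C\int_{B_z}\int_{B_\zeta}H_{s+2}.
\end{equation}
The Davies--Gaffney inequality \cite{Davies} bounds the double integral by $C\exp(-\rho(B_z,B_\zeta)^2/(4(s+2)))$, which completes (b).

Every bounded $E\subset\Omega$ has perimeter in $\Omega$ at least $b\min\{|E|^{1/2},1\}$. Indeed, if $E$ fills at most half of each $B_z$, we sum the local isoperimetric inequalities. Otherwise, since $\Omega$ is connected and unbounded, $E$ fills exactly half of some $B_z$. By Cheeger's inequality, the first eigenvalue of $E$ is therefore at least $b\min\{|E|^{-1},|E|^{-2}\}$. This Faber--Krahn inequality implies $H_s\le C\max\{s^{-1},s^{-1/2}\}$ \cite{Grigoryan}.

The last bound is that of \cite{CG}. For $s\ge2$, part (b) puts half of the unit mass of $H_{s/2}(z,\cdot)$ in a disc of area $Cs\log(2+s)$. Now apply Cauchy--Schwarz to $H_s(z,z)=\int H_{s/2}(z,\cdot)^2$. Monotonicity follows from the spectral theorem.
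\end{IEEEproof}

In particular, for $z\in\Omega'$ and $t\ge1$,
\begin{equation}\label{eq:range}
c(z,t)\le C\sqrt t,\qquad c(z_0,L+2)\ge e^{-CL}.
\end{equation}

\section{Control Design and Analysis}\label{sec:control}
\subsection{The Controller}
We first reduce safety of the robot to keeping the probe in $\Omega$. This combines the usual look-ahead point \cite{Olfati} with a change of coordinates in the spirit of \cite{RK}. Fix a smooth function $\sigma$ on $[\epsilon,\infty)$ with $\sigma(\epsilon)=0$, $\sigma'\ge1$, and $\sigma(s)=s$ for $s\ge2\epsilon$. Place the probe at
\[
z=\Sigma(p):=p-\big(d(p)-\sigma(d(p))\big)n(p).
\]
The correction vanishes for $d(p)\ge2\epsilon$. For a desired probe velocity $u$, apply
\begin{equation}\label{eq:input}
v=\langle o,D\Sigma(p)^{-1}u\rangle,\qquad
\omega=\frac1a\langle o^\perp,D\Sigma(p)^{-1}u\rangle .
\end{equation}

\begin{proposition}\label{prop:probe}
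The map $\Sigma$ is a diffeomorphism from $\{d>\epsilon\}$ onto $\Omega$, and $|\Sigma(p)-p|\le\epsilon$. The inputs \eqref{eq:input} use only the available measurements and give
\[
\dot z=u,\qquad |v|\le2|u|,\qquad|\omega|\le2|u|/a .
\]
As long as $z\in\Omega$, we have $d(x,y)>\dsafe$.
\end{proposition}
\begin{IEEEproof}
On $\{d<1\}$, use as coordinates $d$ and the arclength $s$ of the nearest wall point. The metric is $(1+\kappa d)^2{\rm d}s^2+{\rm d}d^2$, where the wall curvature satisfies $|\kappa|\le1$. The map $\Sigma$ is $(s,d)\mapsto(s,\sigma(d))$, and $0\le d-\sigma(d)\le\epsilon$. Thus $D\Sigma^{-1}$ multiplies normal vectors by $1/\sigma'\le1$ and tangent vectors by $(1+\kappa d)/(1+\kappa\sigma)\le2$. The claims follow from $\dot p=vo+a\omega o^\perp$ and $d(x,y)\ge d(p)-a$.
\end{IEEEproof}

Fix a speed $V\ge2$. The probe is driven as follows.

\emph{Wait.} Stay at $z_0$ and take a reading once per unit time. Stop waiting at the first time $t_1\in\{t_0+5,t_0+6,\dots\}$ with
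\begin{equation}\label{eq:test}
\tilde c(z_0,t_1)\le1.1\,\tilde c(z_0,t_1-5).
\end{equation}
Define the levels $\lambda_j=e^j\tilde c(z_0,t_1)$ for $j\ge0$. Then run stages $j=1,2,\dots$. Stage $j$ starts at a point $z_j$ at time $t_j$ and has two parts.

\emph{Scatter.} Let $\mathcal D_j$ be the open unit disc centered at $z_j+(1-d(z_j))_+n(z_j)$. It contains $z_j$ and lies in $\Omega$. Draw $(\zeta,s)$ uniformly from $\mathcal D_j\times[1,2]$. Move straight to $\zeta$ at constant speed, arriving at time $t_j+s$.

\emph{Climb.} While $\tilde c(z,t)<\lambda_j$, apply
\begin{equation}\label{eq:climb}
u=V\,\nabla\tilde c(z,t)/|\nabla\tilde c(z,t)| .
\end{equation}
If the gradient vanishes during a climb, the robot halts. We will see that this has probability zero.

\subsection{Growth of the Concentration}
The idea behind the growth estimate is as follows. The signal weakens along a route because particles stray from it. In the plane, by the lower bound in Lemma \ref{lem:kernel}(c), a definite amount of them return later, and these late arrivals keep the concentration growing. Lemma \ref{lem:local} quantifies the effect for one range of levels. Proposition \ref{prop:growth} adds up the ranges.

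Let $X$ be reflecting Brownian motion in $\bar\Omega$ with generator $\Delta$. Started in $\Omega'$, it almost surely avoids $z^*$. By It\^o's formula, $c(X_s,t-s)$ is then a continuous nonnegative local martingale in $s$.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_1\ge1$ with the following property. For $\vartheta\in(0,\frac12]$ put
\[
\ell=\log(1/\vartheta),\qquad\Theta=C_1\vartheta^{-4},\qquad w=q+\vartheta^3c .
\]
Let $z\in\Omega'$ and $t>0$ satisfy $c(z,t-4)\ge c(z,t)/2$. Let $\tau$ be the first $s<t$ with $c(X_s,t-s)=\Theta c(z,t)$, and $\tau=t$ if there is none. Then
\begin{equation}\label{eq:local}
\mathcal I:=\E_z\int_0^\tau w(X_s,t-s)\dd s\ge\frac{b\vartheta}{\ell}\,c(z,t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $S=\vartheta^{-3}$, $g(R)=H_R(z,z)$ and $G(R)=\int_1^Rg$. Since $g$ decreases, Lemma \ref{lem:kernel}(a) gives
\begin{equation}\label{eq:compare}
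H_R(\xi,\zeta)\le Cg(R),\qquad H_R(\xi,z)\ge b\,g(R)
\end{equation}
for $\xi,\zeta\in B_z$ and $R\ge2$. By Lemma \ref{lem:kernel}(c), $G(r)^2\le Cr$. Hence $G(R)^3=3\int_1^RG^2g\le C\int_1^Rrg(r)\dd r$. As $g\asymp1$ on $[1,4]$, we obtain
\begin{align}
\int_2^Rrg(r)\dd r&\ge b\,G(R)^3 &&(R\ge4),\label{eq:cube}\\
Rg(R)&\ge b/\ell &&(2\le R\le4S),\label{eq:return}
\end{align}
where \eqref{eq:return} is the lower bound in Lemma \ref{lem:kernel}(c).

Consider first a unit mass released from $\xi\in B_z$ at time $t-R\ge0$. Its contribution to an integral of the form \eqref{eq:local} is
\[
I(\xi,R)=\E_z\int_0^\tau H_{R-s}(\xi,X_s)\dd s .
\]
The maximal inequality gives $\Prob_z(\tau<t)\le1/\Theta$. For $2\le R\le4S$ and $s\le R/2$ we have $H_{R-s}\le C$, so
\[
\E_z[H_{R-s}(\xi,X_s);\tau>s]\ge H_R(\xi,z)-C/\Theta .
\]
By \eqref{eq:return}, $g(R)\ge b\vartheta^4$. For large $C_1$, the right-hand side is therefore at least $b\,g(R)$, by \eqref{eq:compare}. Integration over $s\le R/2$ gives
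\begin{equation}\label{eq:puff}
I(\xi,R)\ge b\,Rg(R)\qquad(2\le R\le\min\{4S,t\}).
\end{equation}

Next we decompose the field by first arrival at $B_z$. Start a reflecting Brownian motion at $z^*$. Let $\mu$ be the joint law of its first point $\xi$ in $B_z$ and of $R=t-(\text{hitting time})$, restricted to $R>0$. The strong Markov property gives
\begin{equation}\label{eq:arrival}
q(\zeta,t-s)\ge\int H_{R-s}(\xi,\zeta)\dd\mu\qquad(s\ge0),
\end{equation}
with equality at $\zeta=z$. Consequently
\[
c(z,t-s)=\int\Gamma(\xi,R-s)\dd\mu,
\]
where $\Gamma(\xi,R)=\int_0^RH_r(\xi,z)\dd r$.

On the support of $\mu$ we have $|\xi-z|=1/4$. Lemma \ref{lem:kernel}(a) with radius $1/8$ then gives $H_r(\xi,z)\le CH_3(\xi,z)\le C$ for $r\le2$. With \eqref{eq:compare}, this shows $\Gamma(\xi,R)\asymp G(R)$ for $R\ge3$. The hypothesis on $c(z,t-4)$ now implies
\begin{equation}\label{eq:mass}
\int_{R>4}G(R)\dd\mu\ge b\,c(z,t).
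\end{equation}

\textbf{\emph{Case 1: half of the integral \eqref{eq:mass} comes from $R\le4S$.}}
We bound $q$ by \eqref{eq:arrival} and $c$ by the time integral of \eqref{eq:arrival}. This gives
\[
\mathcal I\ge\int\Big(I(\xi,R)+\vartheta^3\int_0^RI(\xi,r)\dd r\Big)\dd\mu .
\]
For $4<R\le4S$, the bounds \eqref{eq:cube}--\eqref{eq:puff} show that the integrand is at least
\[
\frac b\ell\big(1+\vartheta^3G(R)^3\big)\ge\frac b\ell\,\vartheta G(R).
\]
Thus \eqref{eq:local} follows from \eqref{eq:mass}.

\textbf{\emph{Case 2: half of it comes from $R>4S$.}}
Then $t>4S$. For such $R$ we have $R-S-1\ge R/2$, and $G(R)\le3G(R/2)$ because $g$ decreases. Hence $c(z,t-S-1)\ge b\,c(z,t)$. By Lemma \ref{lem:kernel}(a) and monotonicity in time, $c\ge b\,c(z,t)$ on $B_z\times[t-S,t]$. For $0\le s\le S$ define
\[
\underline c(\zeta,t-s)=\gamma\int_s^S\int_{B_z}H_{r-s}(\xi,\zeta)\dd\xi\dd r .
\]
This function vanishes at time $t-S$ and at infinity, and it is a solution outside $B_z$. On $B_z$ it is at most $C\gamma G(S)$, by \eqref{eq:compare}. With $\gamma=b\,c(z,t)/G(S)$ and $b$ small, the maximum principle gives $\underline c\le c$. By \eqref{eq:cube}--\eqref{eq:puff} and $\vartheta^3S=1$,
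\begin{align*}
\mathcal I&\ge b\gamma\vartheta^3\int_2^Srg(r)\dd r\\
&\ge\frac{b\gamma}{\ell}\big(1+\vartheta^3G(S)^3\big)\ge\frac{b\vartheta}{\ell}\,\gamma G(S).
\end{align*}
This is again \eqref{eq:local}.
\end{IEEEproof}

\begin{proposition}\label{prop:growth}
Let Assumptions \ref{ass:env} and \ref{ass:field} hold.
\begin{enumerate}
\item[(a)] If $z\in\Omega'$, $t>0$ and $c(z,t-4)\ge\frac34c(z,t)$, then for all $\vartheta\in(0,\frac12]$,
\begin{equation}\label{eq:growth0}
\frac{q(z,t)}{c(z,t)}+\vartheta^3\ge\frac{b\vartheta}{\log^2(1/\vartheta)}\,\frac{N(z,t)}{t}.
\end{equation}
\item[(b)] Let $A\ge1$ and $\alpha>3/2$. On the set
\[
\mathcal R_A=\{(z,t):z\in\Omega',\ t\ge4,\ N(z,t)\le At\}
\]
we have
\begin{equation}\label{eq:growth}
\partial_t\log c\ge b_{A,\alpha}(N/t)^\alpha,\qquad|\nabla q|\le C_Aq .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) Start $X$ at $z$ and put $M_s=c(X_s,t-s)$. Let $\tau_j$ be the time at which $M$ first reaches $\Theta^jM_0$, or $t$ if it never does. Since $M_t=0$, optional stopping gives $\Prob(\tau_j<t)=\Theta^{-j}$.

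The process $Y_s=M_s-c(X_s,t-s-4)$ is a nonnegative local martingale with $Y_0\le M_0/4$. By Markov's inequality,
\[
\Prob(\tau_j<t,\ Y_{\tau_j}>M_{\tau_j}/2)\le\Theta^{-j}/2 .
\]
So the event $E_j=\{\tau_j<t,\ Y_{\tau_j}\le M_{\tau_j}/2\}$ has probability at least $\Theta^{-j}/2$. On $E_j$ we have $t-\tau_j>4$.

By Lemma \ref{lem:kernel}(b), there is an absolute $c_*>0$ such that $c\ge c_*$ on $B(z^*,1/2)\times[4,\infty)$. Call $j$ admissible if $j=0$ or $\Theta^jM_0<c_*$. Since $\log\Theta\le C\ell$, at least $bN(z,t)/\ell$ indices are admissible. For each of them, the point $(X_{\tau_j},t-\tau_j)$ satisfies the hypotheses of Lemma \ref{lem:local} on $E_j$. The strong Markov property gives
\[
\E\int_{\tau_j}^{\tau_{j+1}}w(X_s,t-s)\dd s\ge\frac{\Theta^{-j}}2\,\frac{b\vartheta}{\ell}\,\Theta^jM_0 .
\]
On the other hand, $\E\,w(X_s,t-s)\le w(z,t)$ by the semigroup property. Summing over the admissible $j$ yields $t\,w(z,t)\ge b\vartheta\ell^{-2}N(z,t)c(z,t)$, which is \eqref{eq:growth0}.

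(b) We first show that for each $A'\ge1$,
\begin{equation}\label{eq:backward}
q(z,t+1)\le C_{A'}q(z,t)+e^{-A't}\qquad(t\ge4).
\end{equation}
Let $P_s$ be the operator with kernel $H_s$. Write $t+1=2m+s$ with $s\in[1,3)$ and an integer $m\ge t/4$. Then $q(\cdot,t+1)=P_2^mq(\cdot,s)$ and $q(\cdot,s)\le C$.

Split $P_2=P'+P''$, where $P'$ retains the part of the kernel with $\rho\le R$. By Lemma \ref{lem:kernel}(b), $P'\le C_RP_1$, and the norm $\delta$ of $P''$ on $L^\infty$ tends to zero as $R\to\infty$, uniformly in $\Omega$. Expand $(P'+P'')^m$. The products in which more than half of the factors are $P''$ contribute at most $C(2\sqrt\delta)^m$. This is below $e^{-A't}$ for large $R$. The sum of the other products is at most
\[
\frac2m\sum_{j=1}^mP_2^{j-1}P'P_2^{m-j}\le2C_RP_{2m-1}.
\]
This proves \eqref{eq:backward}.

Now let $(z,t)\in\mathcal R_A$, and let constants depend on $A$ and $\alpha$. Suppose that $c(z,t-4)\ge\frac34c(z,t)$. Take $\vartheta=\varepsilon(N/t)^{\alpha/3}$. Since $3/\alpha<2$,
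\[
\vartheta^2\log^2(1/\vartheta)\le C\vartheta^{3/\alpha}=C\varepsilon^{3/\alpha}N/t .
\]
For small $\varepsilon$, the right-hand side of \eqref{eq:growth0} is thus at least $2\vartheta^3$, and $q/c\ge\varepsilon^3(N/t)^\alpha$.

In the opposite case, Lemma \ref{lem:kernel}(a) gives
\[
\tfrac14c(z,t)\le\int_{t-4}^tq(z,s)\dd s\le Cq(z,t+1).
\]
As $c\ge e^{-At}$, inequality \eqref{eq:backward} with large $A'$ yields $q\ge b\,c$. This proves the first bound in \eqref{eq:growth}.

That bound, with $\alpha=2$, shows $q\ge e^{-A't}$ on $\mathcal R_A$ for some $A'$ depending only on $A$. Lemma \ref{lem:kernel}(a) and \eqref{eq:backward} then give $|\nabla q(z,t)|\le Cq(z,t+1)\le C_Aq(z,t)$.
\end{IEEEproof}

\subsection{The Closed Loop}
\begin{theorem}\label{thm:main}
There are absolute constants $V_0$ and $\eta_0>0$ with the following property. Let Assumptions \ref{ass:env}--\ref{ass:read} hold with $\eta\le\eta_0$, and use the above controller with $V\ge V_0$. Consider any release time $t_0\ge0$ and any initial state with $d(p)>\epsilon$ and $z_0\in\Omega'$. Then:
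\begin{description}
\item[{\bf P1}.] Almost surely, the closed loop has a unique solution up to arrival, with finitely many stages. The inputs satisfy $|v|\le2V$ and $|\omega|\le2V/a$.
\item[{\bf P2}.] The margin $d(x,y)>\dsafe$ holds throughout.
\item[{\bf P3}.] Let $\mathcal L=\min\{L,N(z_0,t_0)\}$. For each $\beta\in(3/4,1)$,
\begin{equation}\label{eq:main}
\E\,T\le C_\beta\big(\mathcal L+\mathcal L^{1-\beta}t_0^\beta\big),
\end{equation}
where $C_\beta$ depends only on $\beta$. In particular, $t_0\le KL$ implies $\E\,T\le C_\beta(1+K^\beta)L$.
\end{description}
\end{theorem}
\begin{IEEEproof}
Choose $\alpha$ and $\beta_1$ with $3/4<\alpha/2<\beta_1<\beta$. Constants in Steps 3 and 4 may depend on them. Assume $\eta_0\le0.01$.

\emph{Step 1: the wait.} When \eqref{eq:test} holds, $c(z_0,t_1)\le1.13\,c(z_0,t_1-5)$. Hence some $t\in[t_1-1,t_1]$ satisfies both $q/c\le1$ and the hypothesis of Proposition \ref{prop:growth}(a). Taking $\vartheta=1/2$ there, we find
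\begin{equation}\label{eq:start}
N(z_0,t_1)\le N(z_0,t)\le Ct_1 .
\end{equation}
Also $N(z_0,t_1)\le CL$, by \eqref{eq:range} if $t_1\ge L+2$ and by \eqref{eq:start} otherwise. Since $N$ decreases in time, $N(z_0,t_1)\le C\mathcal L$.

By \eqref{eq:range} and the definition of $\mathcal L$, the concentration at $z_0$ is at least $e^{-C\mathcal L}$ from time $t_0+C\mathcal L$ on. Each failed test means that it has grown by a factor of at least $1.07$ in five time units. It never exceeds $C\sqrt t$. Therefore
\begin{equation}\label{eq:wait}
t_1-t_0\le C\big(\mathcal L+\log(2+t_0)\big).
\end{equation}

\emph{Step 2: climbing expands a measure.} Stage $j$ starts with $\tilde c(z_j,t_j)\ge\lambda_{j-1}$. Unless the mission ends during the scatter, the segment from $z_j$ to $\zeta$ lies in $\Omega'$. Eight applications of Lemma \ref{lem:kernel}(a) along it show that the climb starts with $\tilde c\ge b_0\lambda_j$, where $b_0$ is absolute. By \eqref{eq:start}, there is an absolute $A$ such that
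\[
\mathcal U=\{(z,t):z\in\Omega',\ t\ge t_1,\ \tilde c>b_0\lambda_0\}\subset\mathcal R_A .
\]
On $\mathcal U$, Proposition \ref{prop:growth}(b) gives $q\ge b\,t^{-2}c$ and $|\nabla q|\le C_Aq$. Recall that $\partial_tc=\Delta c=q$. We can thus fix absolute $\eta_0$ and $V_0$ such that, on $\mathcal U$,
\begin{equation}\label{eq:robust}
\partial_t\tilde c\ge q/2,\qquad\Delta\tilde c\ge q/2,\qquad|\nabla\partial_t\tilde c|\le V_0q/4 .
\end{equation}
In particular $\tilde c$ increases along a climb, so the climb stays in $\mathcal U$.

Put $J=\log\tilde c$. After a change of parameter, the curve $(z(t),t)$ of a climb is an integral curve of the space-time vector field
\[
F=\big(\nabla J,\ |\nabla J|/V\big).
\]
Denote the new parameter by $\tau$. The field $F$ is locally Lipschitz up to the walls and tangent to them. Hence, for finite $\tau$, a curve that starts off the walls and off the zeros of $F$ meets neither. The zeros of $F$ in $\mathcal U$ form a null set, because $\Delta\tilde c>0$. Away from them $F$ is smooth, and \eqref{eq:robust} and \eqref{eq:growth} give
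\begin{equation}\label{eq:div}
\frac{{\rm div}_{(z,t)}(\tilde cF)}{\tilde c}
=\frac{\Delta\tilde c+\partial_t|\nabla\tilde c|/V}{\tilde c}
\ge b_\alpha\Big(\frac Nt\Big)^{\alpha}.
\end{equation}

\emph{Step 3: the duration of one stage.} Condition on the history up to $t_j$. Put
\[
N_j=1+\max\{0,-\log\lambda_j\},\qquad U=t_j/N_j .
\]
By \eqref{eq:start}, $U\ge b$. During the climb $b_0\lambda_j\le\tilde c\le\lambda_j$. Thus $N\ge N_j/4$ and, since ${\rm d}J/{\rm d}\tau\ge|\nabla J|^2$, also $\int|\nabla J|^2\dd\tau\le C$. By Cauchy--Schwarz, the distance covered and the time elapsed up to $\tau=r^2$ are at most $Cr$.

Let $E_r\subset\mathcal D_j\times[t_j+1,t_j+2]$ be the set of starting points, other than zeros of $F$, whose climb is still running at $\tau=r^2$. The flow maps $E_r$ injectively into a cylinder of volume $C(1+r)^3$. By \eqref{eq:div} and Liouville's formula, it multiplies the measure $\tilde c\dd z\dd t$ by at least $\exp(br^2(U+r)^{-\alpha})$. As $\tilde c\asymp\lambda_j$ at both ends,
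\begin{align*}
|E_r|&\le C(1+r)^3\exp\big(-br^2(U+r)^{-\alpha}\big)\\
&\le C(1+r)^3\big(e^{-br^2/U^\alpha}+e^{-br^{2-\alpha}}\big).
\end{align*}
The starting point is uniformly distributed, and $\alpha<2$. So the climb almost surely ends at a finite $\tau$, without meeting a critical point. Integrating $\min\{1,|E_r|\}$ over $r$ bounds the conditional mean duration of the stage by
\begin{equation}\label{eq:stage}
C+CU^{\alpha/2}\sqrt{\log(2+U)}\le C(t_j/N_j)^{\beta_1}.
\end{equation}

\emph{Step 4: summation.} If the mission ends before stage $j$, let $t_j$ be the arrival time. For $\lambda_j\le1$, the bound \eqref{eq:stage} is at most $CN_j^{-\beta}t_j^\beta$. For $\lambda_j>1$, we use that stage $j$ takes place only if $\lambda_j\le C\sqrt{t_j}$, by \eqref{eq:range}. Then \eqref{eq:stage} is at most $C\lambda_j^{-2(\beta-\beta_1)}t_j^\beta$.

The levels $\lambda_j$ are deterministic and grow by the factor $e$. With $m_j=\E\,t_j$, Jensen's inequality therefore gives
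\[
m_{j+1}\le m_j+\varepsilon_jm_j^\beta,\qquad\sum_j\varepsilon_j\le CN_0^{1-\beta}.
\]
By concavity, $m_{j+1}^{1-\beta}\le m_j^{1-\beta}+\varepsilon_j$. Since $N_0\le Ct_1$, all $m_j$ are at most $Ct_1$. Substituting this back,
\begin{equation}\label{eq:sum}
\sup_jm_j-t_1\le CN_0^{1-\beta}t_1^\beta\le C\mathcal L^{1-\beta}t_1^\beta .
\end{equation}
Every completed stage lasts at least one time unit. Hence there are almost surely finitely many stages, and the last one ends in arrival. Now \eqref{eq:wait} and \eqref{eq:sum} give {\bf P3}.

The probe stays in $\mathcal D_j\subset\Omega$ while scattering, and in $\Omega$ while climbing by Step 2. Together with Step 3 and Proposition \ref{prop:probe}, this gives {\bf P1} and {\bf P2}.
\end{IEEEproof}

\begin{remark}
When $t_0=O(L)$, the first readings are exponentially small in $L$. The linear bound therefore relies on a sensor without a detection threshold, and weak signals are a known obstacle in large mazes \cite{Echo}. Bound \eqref{eq:main} also covers a robot released only after the concentration has passed a fixed threshold. Then $\mathcal L=O(1)$, and the expected search time is $O(1+t_0^\beta)$, which is sublinear in the age of the leak.
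\end{remark}

\section{Worst-case Environments for Older Leaks}\label{sec:lower}
We now allow arbitrary controllers. They may use memory and randomness, and may know the time, their own coordinates and those of the source. They observe the walls and $\tilde c$ everywhere within a fixed path distance of the robot. Their only kinematic constraint is a speed limit $V\ge1$.

\begin{theorem}\label{thm:lower}
There are absolute constants $b_1>0$ and $K_0$ with the following property. Fix $\eta>0$, $K\ge K_0$ and a controller as above. Then there are instances satisfying Assumptions \ref{ass:env}--\ref{ass:read}, with $L$ arbitrarily large and $t_0\le KL$, in which
\[
\E\,T\ge b_1K^{1/3}L/V .
\]
\end{theorem}

The construction slows the substance on the shortest route by means of a comb, a classical source of slow diffusion \cite{Weiss}. That route is then hidden among dead ends, as in lower bounds for on-line navigation \cite{CBUG}.

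\begin{IEEEproof}
Let $m=\lfloor K^{1/3}\rfloor$. Let $\Lambda\to\infty$ through multiples of $8$, with $m$ fixed. For a small absolute constant $\gamma\le1$ chosen below, put
\[
M=\gamma m\Lambda/4,\qquad t_0=m^2M,\qquad D=M+\Lambda .
\]
We take $K_0$ so large that $M\ge10\Lambda$.

\emph{Step 1: the mazes.} We carve corridors of width $4$ into a solid block. Walls have thickness at least $4$, and corners are rounded with finitely many fixed smooth shapes, so that Assumption \ref{ass:env} holds. From left to right there are:
\begin{itemize}
\item a room containing $z^*$, with a passage to the outside;
\item a \emph{comb}, that is, a straight corridor of length $\Lambda$ with a dead-end tooth of length $m^2$ every $8$ units;
\item a transverse corridor of length $O(m)$ with $m$ short stubs;
\item $m$ parallel \emph{aisles} of length $\Lambda$, each separated from its stub by a piece of wall called a \emph{door};
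\item a transverse \emph{hall} of length $O(m)$ that joins the aisles.
\end{itemize}
A \emph{detour} leads from the source room around all of this to the hall. It has three straight pieces, each of length at least $\Lambda$, with total length $M$. The detour, the hall and the aisles form the \emph{front}.

In $\Omega_0$ all doors are closed. In $\Omega_i$, $1\le i\le m$, door $i$ is removed. Let $c_i$ be the concentration in $\Omega_i$. The robot starts at a fixed point of the hall. For $i\ge1$ and large $\Lambda$ we have $\Lambda\le L\le3\Lambda$, so $t_0\le KL$.

\emph{Step 2: the comb is slow.} Divide the comb into cells, each with one tooth. Let $Z$ be the part of a cell that consists of the main corridor, the mouth of the tooth and its first straight unit. For $u\in H^1$, the Poincar\'e inequality on $Z$ and integration along the tooth give
\[
\int_Zu^2\le C\int_{\rm cell}\big(m^2|\nabla u|^2+m^{-2}u^2\big).
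\]
Choose a Lipschitz function $f$ on $\Omega_0$ that equals $\gamma\Lambda/m$ on the transverse corridor and its stubs, and vanishes elsewhere outside the comb. We can arrange that $\nabla f$ is supported in the sets $Z$, with $|\nabla f|\le C\gamma/m$. For small $\gamma$,
\[
\int|\nabla f|^2u^2\le\int\big(|\nabla u|^2+m^{-4}u^2\big).
\]
We apply Davies' weighted energy method \cite{Davies}. If $u$ is $e^f$ times a solution on $\Omega_0$, then
\[
\frac12\frac{\rm d}{{\rm d}t}\int u^2=\int\big(|\nabla f|^2u^2-|\nabla u|^2\big)\le m^{-4}\int u^2 .
\]
Start the solution from the indicator function of $B_{z^*}$ and use \eqref{eq:average}. This bounds $\partial_tc_0$ in the stubs by $C\exp(m^{-4}t-\gamma\Lambda/m)$. For $t\le2t_0+1$ it follows that
\begin{equation}\label{eq:stub}
c_0\le\exp\big(-\gamma\Lambda/(2m)+o(\Lambda)\big)\quad\text{in the stubs}.
\end{equation}

\emph{Step 3: the detour is fast.} We claim that for $t\in[t_0-2,2t_0]$,
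\begin{equation}\label{eq:front}
c_0\ge\exp\big(-D^2/(4t)-o(\Lambda)\big)\quad\text{on the front}.
\end{equation}
In a straight corridor $[0,l]$, the cross-sectional mean of $c_0$ solves the one-dimensional heat equation. Consider one-dimensional Brownian motion started in $[0,l-1]$. By the reflection principle, it reaches $0$ before $l$ and within time $s$ with probability at least $(4\pi s)^{-1/2}e^{-l^2/(4s)}$. Since $c_0$ increases in time, a lower bound at the entrance propagates through the corridor with this factor and with delay $s$.

Apply this to the three pieces of the detour and to an aisle, with delays proportional to their lengths, which sum to $D$. By Lemma \ref{lem:kernel}, the source room, the bends, the hall and the corridor ends cost factors and delays independent of $\Lambda$. This proves \eqref{eq:front}. Note that
\begin{equation}\label{eq:gap}
D^2/(4t_0)\le M^2/t_0=\gamma\Lambda/(4m).
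\end{equation}

\emph{Step 4: the open door cannot be sensed.} Let $\chi$ vanish near door $i$ and rise to one across two straight unit sections, one in the stub and one in the aisle. There it depends only on the axial coordinate. The function $e_i=c_i-\chi c_0$ on $\Omega_i$ has zero initial value and no flux through the walls. It satisfies
\[
(\partial_t-\Delta)e_i=2\nabla\chi\cdot\nabla c_0+c_0\Delta\chi .
\]
By Lemma \ref{lem:kernel}(a), the right-hand side at time $s$ is bounded in absolute value by $Cc_0(\cdot,s+1)$.

Use Duhamel's formula at a point whose path distance from the door is at least $\Lambda/4$. The section in the stub contributes at most the right-hand side of \eqref{eq:stub}. For the section in the aisle, apply the upper bound of Lemma \ref{lem:kernel}(b) both to $c_0$ and to the heat kernel of $\Omega_i$. The inequality $l_1^2/s_1+l_2^2/s_2\ge(l_1+l_2)^2/(s_1+s_2)$ bounds its contribution by
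\[
\exp\big(-(D+\Lambda/4)^2/(4t)+o(\Lambda)\big).
\]
By \eqref{eq:gap}, both contributions are smaller than the bound \eqref{eq:front} by a factor exponential in $\Lambda$. Local parabolic estimates give the same for the derivatives of $e_i$ of order at most two.

Let $W_i$ be the front without the deeper half of aisle $i$ and without the two units of the detour next to the source room. Take a cutoff $\psi$ that equals one on $W_i\times[t_0,\frac32t_0]$. Let it fall to zero within unit time and across the two adjacent straight unit sections, where it again depends on position only through the axial coordinate. For large $\Lambda$, the reading $\tilde c_i=c_i-\psi e_i$ satisfies Assumption \ref{ass:read} in $\Omega_i$. It equals $c_0$ on $W_i\times[t_0,\frac32t_0]$.

\emph{Step 5: counting.} Fix the random choices of the controller. Run it in $\Omega_0$, with reading $c_0$, for a time $M/(2V)\le t_0/2$. The robot travels at most $M/2$, so it stays far from the source. It reaches depth $\Lambda/4$ in at most $2M/\Lambda\le m/2$ aisles.

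For every other index $i$, all its observations lie in $W_i$. The run in $\Omega_i$ with reading $\tilde c_i$ is then identical, and $T\ge M/(2V)$. Averaging over $i$ and over the random choices, we find an $i$ with
\[
\E\,T\ge\frac M{4V}\ge\frac{\gamma mL}{48V}.
\]
As $m\ge K^{1/3}/2$, the theorem follows.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
For a constant leak diffusing among impermeable planar obstacles, and under the stated conditions on geometry, speed and sensing, randomized gradient ascent steers a unicycle safely to a fresh source in expected time proportional to the shortest path. No controller keeps this guarantee once the admissible age grows faster than that length.

The exact dependence on the age remains open. For $t_0\le KL$ and fixed speed, we have placed the optimal worst-case ratio $\E\,T/L$ between $K^{1/3}$ and $K^{3/4+o(1)}$, up to constants. The proofs do not cover wind, absorbing walls or three dimensions. We have not evaluated the constants or tested the controller numerically.

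\end{document}
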